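# Competing Bandits in Many-to-One Matching Markets Beyond the Minimum Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For fully decentralized many-to-one markets with $M$ agents and $K$ arms, Zhang and Fang obtain regret $O(\max\{K,M\}\log T/\Delta^2)$ against the optimal stable matching. Here $\Delta$ is the smallest gap between two mean rewards of any agent, so one nearly indifferent agent spoils the guarantee for everyone. With the same feedback, we prove the bound $O(M\log T/\min\{\Delta_j,\Delta_{(r_j)}\}^2)$ for agent $j$. It involves her own gap and the $r_j$-th smallest gap in the market, where the margin $r_j\ge1$ measures how far capacities can move before her stable arm changes. A variant also tolerates arbitrarily behaving agents, provided they are fewer than the smallest capacity and, together with the small-gap agents, fewer than $r_j$. For fixed $K$, independent uniform means and randomly shifted capacities of order $M$, a suitably tuned run gives a typical agent regret $O(\log T)$ with a constant independent of $M$. The earlier bound is of order at least $M^3\log T$ there. We also show that the factor $M$ is necessary in the worst case, even with two large arms.

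## KEYWORDS

Competing Bandits; Many-to-One Matching; Decentralized Learning

## 1 INTRODUCTION

Workers on a labor platform often learn how much they like an employer only by working there. Liu et al. [12] model this as a bandit problem in which agents (workers) compete for arms (employers). Zhang and Fang [18] let each arm have several seats. Their algorithm SUBMARINE needs no predetermined indices, explicit communication or observation of winners, and it allows arbitrary private arm preferences. Its regret against the agent-optimal stable matching is $O(\max\{K,M\}\log T/\Delta^2)$.

Related work gives other dependences on $M$ and $K$. In one-to-one markets, the known bounds include $O(K\log T/\Delta^2)$ [7, 19], $O((M^2/\Delta^2+K/\Delta)\log T)$ [9], and, under a common arm ranking, $O((M/\Delta^2+K/\Delta)\log T)$ [16]. For many-to-one markets, Kong and Li [8] obtain $O(K\log T/\Delta^2)$ when winners are observed and $M\le KS_{\min}$, where $S_{\min}$ is the smallest capacity.

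All these bounds, as well as recent ones for ties [11] and changing populations [2], rely on a market-wide gap. In a large market that gap is tiny, because somebody is almost indifferent. We therefore add three goals to those of [18].

- **Insensitivity to the smallest gaps.** An agent whose seat is secure should not wait for a few undecided agents.
- **Scalability.** With few arms and many seats, a typical agent's regret should not grow polynomially with the population.
- **Tolerance of deviations.** A secure agent should keep logarithmic regret when a few others ignore the algorithm forever. Earlier work on adversarial collisions pays for the number of attacks [13], and work on Byzantine stable matching does not involve learning [3].

**Contribution.** We propose the algorithm ANCHOR, for agents who know $M,K,T$ and $S_{\min}$, with $T\ge MK$.

Theorem 1 replaces $\Delta$ by $\min\{\Delta_j,\Delta_{(r_j)}\}$ and $\max\{K,M\}$ by $M$. The bound is never of larger order than that of [18], and it stays finite when fewer than $r_j$ other agents have exact ties. Corollary 1 removes $M$ from the coefficient of $\log T$ for typical agents in the random markets described above. Theorem 2 treats deviations. Theorem 3 gives lower bounds, which show in particular that the rate of [8] cannot be attained without observing winners.

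The extended abstract [18] does not define $\Delta$. We take gaps over all pairs of arms, as in [16, 19]. Some papers, including [7, 8], use only each agent's best $M+1$ arms. The two conventions agree when $K\le M+1$.

## 2 PREFERENCE STRUCTURE

There are $M$ agents, $K\ge2$ arms and $T\ge MK$ rounds. Arm $k$ has capacity $S_k\ge1$ and a strict ranking of the agents. In each round every agent pulls an arm, and arm $k$ accepts up to $S_k$ of those pulling it, in order of rank. An accepted agent $i$ receives an independent 1-subgaussian reward with mean $\mu_{ik}\in[0,1]$. A rejected agent receives zero.

Each agent sees only her own acceptance and reward. Agents share the round counter and the arm labels, and they use private randomness.

Agent $i$'s preference $\succ_i$ orders the arms by their means, with ties broken in any fixed way. Being unmatched, written $\emptyset$, is worst and has mean zero. Agent-proposing deferred acceptance produces the agent-optimal stable matching $m^*$ [5]. If $X_j(t)$ is agent $j$'s reward, her regret is

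$$Reg^*(T,j)=T\mu_{j,m^*(j)}-\mathbb E\sum_{t\le T}X_j(t).$$

This is nonpositive if $m^*(j)=\emptyset$. Otherwise it is at most $Miss(T,j)$, the expected number of rounds in which $j$ is not accepted by $m^*(j)$.

**Definition 1 (Gaps).** *The gap of agent $i$ is $\Delta_i=\min_{k\ne k'}|\mu_{ik}-\mu_{ik'}|$. The sorted gaps are $\Delta=\Delta_{(1)}\le\dots\le\Delta_{(M)}$.*

Since means lie in $[0,1]$, any $\gamma$ with $0<\gamma\le\Delta_i$ for some $i$ satisfies

$$K\le1+1/\gamma\le2/\gamma.\tag{1}$$

**Definition 2 (Shifted market and open arm).** *For an integer $u$, market $u$ has capacities $\max\{S_k+u,0\}$ and agent-optimal stable matching $m^u$. Arm $k$ is open to $i$ in market $u$ if $m^u$ assigns to $k$ fewer than $S_k+u$ agents ranked above $i$.*

By stability, $m^u(i)$ is $i$'s best open arm, or $\emptyset$ if none is open. An arm open to $i$ is also open to everyone it ranks above $i$.

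**Definition 3 (Margin).** *The margin $r_j$ is the largest $r\in\{1,\dots,M\}$ with $m^{-(r-1)}(j)=m^{r-1}(j)$.*

For example, let two arms of capacity 4 both rank six agents in the order $1,\dots,6$. Let agent 6 prefer arm 2 and all others prefer arm 1. The margins are $4,3,2,1,1,2$. Margin one belongs to the last agent admitted to arm 1 and the first agent turned away.

The next lemma is a form of the known fact that deferred acceptance dominates every envy-free matching [17].

**Lemma 1.** *Let $G$ contain all but at most $b$ agents, and let $h$ assign an arm or $\emptyset$ to each member of $G$. Suppose that whenever $h(i)=k$ is an arm, fewer than $S_k+u$ agents $i'\in G$ both rank above $i$ on $k$ and satisfy $k\succeq_{i'}h(i')$. Then $m^{u+b}(i)\succeq_i h(i)$ for all $i\in G$. In particular, $m^{u+1}(i)\succeq_i m^u(i)$ for every $i$.*

*Proof.* Run deferred acceptance in market $u+b$, one proposal at a time. Consider the first rejection of some $i\in G$ by $k=h(i)$. Arm $k$ then holds $S_k+u+b$ agents above $i$, at least $S_k+u$ of them in $G$. None of the latter has been rejected by her $h$-arm, so each weakly prefers $k$ to it. This contradicts the hypothesis, so no such rejection occurs.

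For the last claim, let $G$ contain everyone and take $h=m^u$, $b=1$. The hypothesis holds by stability. ∎

Thus $m^u(j)=m^*(j)$ whenever $|u|<r_j$. Monotonicity also makes small margins exceptional, whatever the preferences. This is a finite analogue of the generic continuity of cutoffs in [1].

**Lemma 2.** *For every agent $j$ and $1\le r\le M$, at most $2K(r-1)$ of the markets $u\ge0$ give $j$ a margin below $r$.*

*Proof.* The monotone map $u\mapsto m^u(j)$ takes at most $K+1$ values. Hence at most $K$ integers $v$ have $m^{v-1}(j)\ne m^v(j)$. A margin below $r$ in market $u$ requires $u-r+1<v\le u+r-1$ for such a $v$. Each $v$ accounts for at most $2(r-1)$ values of $u$. ∎

## 3 ALGORITHM

In ANCHOR each agent decides alone when to stop learning. We use random exploration as in [14] and successive elimination [4]. Proposing only after certification and deleting unavailable arms follow the approach of Kong and Li [8]. The optional audits use the cumulative offers of Hatfield and Milgrom [6].

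A *slot* consists of two rounds. An agent who *chooses* arm $k$ pulls it in both. An *idle* agent pulls arm 1 and then arm 2. The *decisive round* for $k$ is the second round if $k=1$, and the first otherwise. Idle agents therefore never pull $k$ in its decisive round. An agent choosing $k$ uses only the feedback of that round.

The routine $\mathrm{Sample}(A,q,\varepsilon)$, where $q\ge|A|$, sets $n=\lceil16\log T/\varepsilon^2\rceil$ and uses $4qn$ slots. In each slot the agent chooses each arm of $A$ with probability $1/q$, and is otherwise idle. An arm is *sampled* if it yields at least $n$ rewards. Its estimate is then the average of the first $n$. A set of arms is *separated* if its estimates differ pairwise by more than $2\varepsilon$.

ANCHOR takes a parameter $\theta\in(0,1]$. Put $L=\max\{K,\lceil2M/S_{\min}\rceil\}$. After initialization, time is divided into *blocks*, each consisting of an exploration slot followed by a proposal slot. An agent passes through up to three phases.

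- **Initialization.** She runs $\mathrm{Sample}([K],L,\theta/5)$. If all arms are sampled and separated, she settles with $A=[K]$. Otherwise she becomes a learner with $A=[K]$.
- **Learning.** She is idle in proposal slots. In exploration slots she runs $\mathrm{Sample}(A,\max\{2M,|A|\},\varepsilon_\ell)$ with $\varepsilon_\ell=2^{-\ell}$, for $\ell=1,2,\dots$. After each call she does the following, in order.
  1. She *deletes* from $A$ every arm that was not sampled.
  2. She *discards* from $A$ every arm whose estimate is more than $2\varepsilon_\ell$ below those of at least $M$ arms of $A$.
  3. She settles if $A$ is separated.
- **Holding.** Once settled, she *holds* the arm $h(i)\in A$ with the highest final estimate and chooses it in every slot. If it rejects her in a proposal slot, she deletes it from $A$. She ignores rejections in exploration slots. If $A$ is empty, then $h(i)=\emptyset$ and she is idle.

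An agent is an *applicant* to $k$ if she holds $k$ or has deleted it. Discarding an arm does not make her an applicant.

**Audits (optional).** After each of blocks $1,2,4,8,\dots$, the agents pause for $MK+1$ *sweeps* of $K$ rounds. In round $k$ of a sweep, the applicants to $k$ pull $k$ and everyone else pulls some other arm. A holder of $k$ who is rejected in that round deletes it. All other audit feedback is ignored.

The constants in Theorems 1 and 2 and Proposition 1 are absolute. The algorithm knows neither the gaps nor the margins.

**Theorem 1.** *Suppose all agents run ANCHOR without audits. Let $j$ be matched in $m^*$, let $0<\gamma\le\Delta_j$, and suppose the number $z$ of agents with $\Delta_i<\gamma$ satisfies $z<r_j$. Then*

$$Reg^*(T,j)\le Miss(T,j)=O\Big(\Big(\frac L{\theta^2}+\frac M{\gamma^2}\Big)\log T\Big).\tag{2}$$

*If also $\gamma\ge\theta$, then*

$$Miss(T,j)=O\Big(\frac{L\log T}{\theta^2}+\frac{MK}{r_j-z}\Big).\tag{3}$$

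*In particular, $\theta=1$ gives, for every agent simultaneously,*

$$Reg^*(T,j)=O\Big(\frac{M\log T}{\min\{\Delta_j,\Delta_{(r_j)}\}^2}\Big).\tag{4}$$

**Corollary 1.** *Fix $K$ and $\alpha,\eta\in(0,1)$. Take any arm rankings and capacities $S_k\ge\alpha M$. Add $u$ seats to every arm, with $u$ uniform on $\{0,\dots,\lceil\alpha M\rceil-1\}$. Independently, draw the means i.i.d. uniformly from $[0,1]$. Let all agents run ANCHOR without audits and with $\theta=\alpha\eta^2/(4K^3)$. For each agent $j$, with probability at least $1-3\eta$ over the market,*

$$Reg^*(T,j)\le C(K,\alpha,\eta)\log T\quad\text{for all }T\ge MK.$$

*Moreover, $\Delta\le1/(\eta M)$ with probability at least $1-\eta$.*

On the last event, the bounds of [18] and [8] are of order at least $M^3\log T$ and $M^2\log T$, respectively. Since $L/\theta^2$ is bounded independently of $M$, the same run also retains (4) for large $M$.

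Now let a fixed, unknown set of $f$ agents be *faulty*, and call the others *honest*. Faulty agents may collude and pull arbitrarily. They may know the market, the entire past and the honest agents' current pulls. Their nominal preferences still enter the definitions of $m^*$ and $r_j$.

**Theorem 2.** *Suppose $f<S_{\min}$ and the honest agents run ANCHOR with audits. Let $j$ be honest and matched in $m^*$, let $0<\gamma\le\Delta_j$, and let $z$ count the honest agents with $\Delta_i<\gamma$. If $f+z<r_j$, then (2) holds.*

If agents may skip rounds, as in [8], the gap dependence improves even at margin one.

**Proposition 1.** *Suppose all agents run ANCHOR with $\theta=1$ and without audits, and idle agents skip their rounds. Then every agent satisfies*

$$Reg^*(T,j)=O\Big(\Big(\frac M{\Delta_j^2}+\sum_i\frac1{\Delta_i^2}\Big)\log T\Big).$$

## 4 ANALYSIS

We treat both theorems together, with $f=0$ for Theorem 1. Agent $j$'s held arm is never worse than her arm in a market with fewer seats. Once most agents have settled, it soon becomes no better than her arm in a market with more seats. The margin makes these two arms coincide.

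Only rounds up to $T$ matter. If a deadline below exceeds $T$, the corresponding bound is trivial.

### 4.1 Learning

Consider a call of Sample by an honest agent $i$, and an arm $k\in A$. A slot of a learning call is *clear* for $k$ if $i$ chooses $k$ and no other honest learner does. A slot of initialization is clear for $k$ if $i$ chooses $k$ and fewer than $S_k$ other honest agents do.

Let $\mathcal E$ be the event that, in every completed call of an honest agent, each arm of $A$ has at least $n$ clear slots and each estimate has error at most $\varepsilon$.

**Lemma 3.** $\Pr(\mathcal E^c)\le3/T^2$.

*Proof.* Condition on the past before a slot. In learning, the expected number of other honest learners choosing $k$ is at most $1/2$. In initialization, the expected number of other honest agents choosing $k$ is at most $M/L\le S_k/2$. By Markov's inequality and independence of the choices, the slot is clear with probability at least $1/(2q)$.

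The number of clear slots thus dominates a binomial variable of mean $2n$. By Chernoff's bound it is below $n$ with probability at most $e^{-n/4}\le T^{-4}$.

For each agent, arm and call, draw in advance the first $n$ rewards to be used. Their average errs by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}\le2T^{-8}$. A union bound over at most $MKT\le T^2$ triples finishes the proof. ∎

Hence $\mathcal E^c$ contributes $O(1)$ to all our bounds. **For the rest of this section we work on $\mathcal E$.** The estimates of a settled agent then order $A$ correctly, and every discarded arm has at least $M$ strictly better arms.

**Lemma 4.** *An honest agent with $\Delta_i\ge\gamma>0$ settles within $O(M\log T/\gamma^2)$ blocks. If $f=0$ and $\gamma\ge\theta$, she settles at initialization.*

*Proof.* She settles at the latest after the first call $\ell^*$ with $4\varepsilon_{\ell^*}<\gamma$. This call has $\varepsilon_{\ell^*}\ge\gamma/8$.

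Consider the arms surviving call $\ell$. Apart from the $M-1$ with the highest estimates, their estimates lie in an interval of length $2\varepsilon_\ell$. Their means therefore lie in an interval of length $4\varepsilon_\ell$. So at most $M+4\varepsilon_\ell/\gamma$ arms survive in total.

It follows that call $\ell$ starts with $|A|\le M+8\varepsilon_\ell/\gamma$; for $\ell=1$ use (1). The number of blocks is at most

$$\sum_{\ell\le\ell^*}4\Big(2M+\frac{8\varepsilon_\ell}\gamma\Big)\frac{17\log T}{\varepsilon_\ell^2}=O\Big(\frac{M\log T}{\gamma^2}\Big).$$

If $f=0$, every clear slot of initialization yields a reward, so all arms are sampled. If also $\gamma\ge\theta$, their estimates differ by at least $3\theta/5$, so they are separated. ∎

### 4.2 Holding

Call arm $k$ *blocked* for $i$ if at least $S_k-f$ honest applicants to $k$ rank above $i$. An applicant remains one forever, so blocking is permanent.

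**Lemma 5.** *With "open" referring to market $-f$, the following hold at all times for every honest agent $i$.*

1. *Every arm she has deleted is blocked for her and is not open to her.*
2. *If she is settled, then $h(i)\succeq_i m^{-f}(i)$, and she has deleted every arm she prefers to $h(i)$.*
3. *If $k$ is open to her, then $m^{-f}$ assigns to $k$ every honest applicant to $k$ ranked above her.*

*Proof.* Since $f<S_{\min}$, each arm that is not open to $i$ is assigned some other agent by $m^{-f}$. There are at most $M-1$ such arms. Hence every arm $k\succeq_i m^{-f}(i)$ is among her best $M$ and is never discarded.

Statement 1 implies statement 2. If $m^{-f}(i)$ is an arm, it is open, so it remains in $A$. Thus $h(i)\succeq_i m^{-f}(i)$. Any arm better than $h(i)$ has left $A$ without being discarded, so it was deleted.

Statements 1 and 2, for all honest agents, imply statement 3. Let $i'$ be an honest applicant above $i$. Arm $k$ is open to $i'$, so she has not deleted it and must hold it. Then $k\succeq_{i'}m^{-f}(i')$. Equality follows because $m^{-f}(i')$ is her best open arm.

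We prove statement 1 by induction on time. Before $i$ deletes $k$, there is a round in which $k$ rejects her while every other honest agent pulling $k$ is an applicant. For proposal slots and audits this holds by construction. A learner who deletes $k$ had $n$ clear slots but fewer than $n$ rewards, so the decisive round of some clear slot has this property.

In that round $S_k$ agents above $i$ pulled $k$, and at least $S_k-f$ of them were honest. So $k$ is blocked for $i$. If $k$ were open to her, statement 3, which holds before the deletion, would allow fewer than $S_k-f$ honest applicants above her. Hence $k$ is not open to her. ∎

Call an agent *good* if she is honest and $\Delta_i\ge\gamma$. Exactly $f+z$ agents are not good.

**Lemma 6.** *Let $j$ be good and matched in $m^*$, with $f+z<r_j$. Consider a moment when all good agents are settled. Suppose a set $G$ of good agents contains $j$ and omits at most $r_j-1$ of the $M$ agents. Suppose also that each $i\in G$ holding an arm $k$ has fewer than $S_k$ honest applicants to $k$ above her. From then on, $m^*(j)$ accepts $j$ in every round outside audits.*

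*Proof.* Write $r=r_j$ and $k^*=m^*(j)$. By Lemma 5(2), every $i'\in G$ with $k\succeq_{i'}h(i')$ is an applicant to $k$. Lemma 1 thus applies with $u=0$ and $b=r-1$. Together with Lemma 5(2), it gives

$$k^*=m^{r-1}(j)\succeq_j h(j)\succeq_j m^{-f}(j)=k^*.$$

So $j$ holds $k^*$, and by Lemma 5(1) she never deletes it.

At any later time, let $i$ be an honest applicant to $k^*$ above $j$. Lemma 5(3) gives $m^{-f}(i)=k^*$, so $k^*\succeq_i m^{1-r}(i)$ by monotonicity. In market $1-r$, arm $k^*$ is open to $j$ and hence to $i$. Therefore $m^{1-r}(i)=k^*$. That market has $S_{k^*}-r+1$ seats on $k^*$, and $j$ takes one. So there are at most $S_{k^*}-r$ such applicants.

Outside audits, a good agent pulls only arms to which she is an applicant. This includes one with $h(i)=\emptyset$, who has deleted every arm by Lemma 5(2). The number of agents above $j$ pulling $k^*$ is therefore at most $S_{k^*}-r+f+z<S_{k^*}$. ∎

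### 4.3 Regret bounds

Initialization takes $O(L\log T/\theta^2)$ rounds. Let $t_0$ be the number of blocks within which Lemma 4 guarantees that all good agents settle.

*Proof of Theorem 1.* Put $s=r_j-z\ge1$. Each rejection of a holder in a proposal slot causes a deletion. There are at most $MK$ deletions, at most $K$ of them by $j$. Among the $\lfloor MK/s\rfloor+K+1$ proposal slots after block $t_0$, there is thus one in which at most $s-1$ holders are rejected and $j$ is not among them.

Let $G$ be the set of good agents, excluding the holders rejected in this slot. It omits at most $z+s-1=r_j-1$ agents. We check the remaining hypothesis of Lemma 6 at the start of the slot.

Suppose $i\in G$ holds $k$ and has at least $S_k$ applicants above her. Since $f=0$, arm $k$ is not blocked for its $S_k$ highest-ranked applicants. By Lemma 5(1) none of them has deleted it. They all hold and pull $k$, so $i$ is rejected, a contradiction.

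Lemma 6 now gives

$$Miss(T,j)=O\big(L\log T/\theta^2+t_0+MK/s+K\big).$$

Bound (2) follows from Lemma 4 and (1). If $\gamma\ge\theta$, then $t_0=0$, and $K\le L$ gives (3).

For (4), take $\gamma=\min\{\Delta_j,\Delta_{(r_j)}\}$, which we may assume is positive. Then $z<r_j$, and $L\le\max\{K,2M\}=O(M/\gamma^2)$. ∎

*Proof of Theorem 2.* Take $t_0=O(M\log T/\gamma^2)$ with $t_0\ge1$. Some block between $t_0$ and $2t_0$ is followed by an audit. Among its $MK+1$ sweeps, one contains no deletion by an honest agent.

Throughout this sweep the honest applicants and holders are fixed. Each good holder of $k$ is accepted in round $k$, when all honest applicants to $k$ pull it. So fewer than $S_k$ of them rank above her. Lemma 6 applies with $G$ the set of all good agents.

Outside initialization and audits, $j$ therefore misses $O(t_0)$ rounds. The audits take $O(MK^2\log T)$ rounds in total, which is $O(M\log T/\gamma^2)$ by (1). ∎

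*Proof of Corollary 1.* Put $U=\lceil\alpha M\rceil$ and $r=\lceil\eta U/(2K)\rceil$. Lemma 2 gives $\Pr(r_j<r)\le\eta$.

A union bound over pairs of arms gives $\Pr(\Delta_i<\theta)\le K^2\theta\le\eta$ for each $i$. If $z$ counts the agents with $\Delta_i<\theta$, Markov's inequality gives

$$\Pr(z\ge r/2)\le2MK^2\theta/r\le\eta.$$

With probability at least $1-3\eta$, we thus have $\Delta_j\ge\theta$ and $r_j-z\ge\alpha\eta M/(4K)$. Since $L\le K+2/\alpha+1$, bound (3) with $\gamma=\theta$ proves the first claim.

For the second, use only arms 1 and 2. For $x>0$ they give $\Pr(\Delta>x)\le\max\{1-x,0\}^{2M}\le e^{-2Mx}$. Take $x=1/(\eta M)$ and note that $e^{-2/\eta}\le\eta$. ∎

*Proof of Proposition 1.* Agent $j$ settles within $O(M\log T/\Delta_j^2)$ rounds. Afterwards $h(j)\succeq_j m^*(j)$, so only rejections contribute positive regret. Since idle agents skip, both rounds of a slot have the same acceptances.

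She is rejected in at most $K$ proposal slots. If she is rejected in an exploration slot in which no learner chooses her arm, the same holders displace her in the next proposal slot. This also happens at most $K$ times.

It remains to count slots in which a learner chooses $h(j)$. Agent $i$ learns only during the first $O(M\log T/\Delta_i^2)$ blocks. In each of them, given the past, the probability that she is a learner and chooses $h(j)$ is at most $1/(2M)$. Summing these probabilities, without conditioning on $\mathcal E$, gives $O(\sum_i\log T/\Delta_i^2)$ such slots in expectation. ∎

## 5 LOWER BOUNDS

We use Gaussian rewards of variance one. Algorithms may know the indices, rankings and capacities and may share randomness. They do not know the means, and they receive the feedback of Section 2.

We use two standard facts [10, Theorem 14.2 and Lemma 15.1]. For probability measures $P,Q$ and any event $E$,

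$$P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.\tag{5}$$

By the chain rule, the divergence between two laws of the full history is the sum, over agent–arm pairs, of the expected number of rewards under $P$ times the divergence of one reward.

Our first construction adapts the argument of Sankararaman et al. [15], in which the exploration of higher-ranked agents displaces a lower-ranked one. We add agents who occupy most seats and cannot learn that others need them.

Fix $r\ge1$ and $S\ge4r$. There are two arms of capacity $S$ and $M=2S-2r+2$ agents. Both arms rank the groups in the following order.

| Group | Size | Means on arms 1, 2 |
|---|---|---|
| Leaders | $S-r$ | $(1,\ 1/2)$ |
| Fillers | $r-1$ | $(1/2,\ 1)$ |
| Explorers $i$ | $S-2r+2$ | $(1/2-\delta_i,\ 1/2)$, with $0<\delta_i\le1/4$ |
| Agent $x$ | $1$ | $(1,\ 1/2)$ |

Call this market $\nu$. Market $\nu_i$ changes explorer $i$'s first mean to $1/2+\delta_i$. The fillers are faulty and always pull arm 1, so for $r=1$ nobody is faulty.

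In $\nu$, each arm is the first choice of $S-r+1$ agents. All margins are therefore at least $r$. Agent $x$ has margin exactly $r$, since the leaders fill arm 1 in market $-r$. In $\nu_i$, explorer $i$ has stable arm 1 and margin at least $r$.

**Theorem 3.** *Suppose an algorithm gives every honest agent of margin at least $r$ regret $O(\log T)$ in all these markets, with constants that may depend on the market.*

1. *There is a constant $C$, independent of the $\delta_i$, such that in $\nu$,*
$$\liminf_{T\to\infty}\frac{Reg^*(T,x)}{\log T}\ge\sum_i\frac1{4\delta_i^2}-C.$$
2. *If one explorer in $\nu$ is also faulty and always pulls arm 1, then $Reg^*(T,x)\ge T/2-O(\log T)$.*

*Proof.* Leaders are never rejected, so the law of their actions depends neither on the $\delta_i$ nor on the other agents' behavior. Let $Y$ count the pairs of a leader and a round in which she does not pull arm 1. Each such pair costs her at least $1/2$. Hence $\mathbb EY\le2C\log T$, with $C$ independent of the $\delta_i$.

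Let $N_i$ count the rounds in which arm 1 accepts explorer $i$, and let $E=\{N_i>T/2\}$. Her regret is at least $\delta_iT\,P_\nu(E)/2$ in $\nu$, and at least $\delta_iT\,P_{\nu_i}(E^c)/2$ in $\nu_i$. Both probabilities are thus $O(\log T/T)$. The divergence is $2\delta_i^2\,\mathbb E_\nu N_i$, so (5) yields

$$\mathbb E_\nu N_i\ge(1-o(1))\frac{\log T}{2\delta_i^2}.$$

Let $D$ count the rounds in which arm 1 does not accept $x$. Fillers are always accepted, so counting seats on arm 1 gives

$$(S-r)T-Y+(r-1)T+\sum_iN_i+(T-D)\le ST.$$

Thus $D\ge\sum_iN_i-Y$. Statement 1 follows from $Reg^*(T,x)\ge\mathbb ED/2$.

In statement 2, whenever all leaders pull arm 1, there are $S$ agents above $x$ on it. So $D\ge T-Y$. ∎

There are at least $M/4$ explorers. Taking all $\delta_i$ equal to a sufficiently small $\gamma$ gives regret $\Omega(M\log T/\gamma^2)$. This matches Theorem 2 at $f=r_j-1$, and it matches (4) at margin one.

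For $r=1$ we have $K=2$ and $M=KS_{\min}$. The rate $O(K\log T/\Delta^2)$ of [8] is therefore unattainable with the present feedback.

The condition $f+z<r_j$ of Theorem 2 cannot be weakened to $f+z\le r_j$. Statement 2 shows this for $f=r_j$. Letting a single $\delta_i$ tend to zero in statement 1 shows it for $f=r_j-1$ and $z=1$.

Without faults, the index of the order statistic is optimal within a factor of two for the number of missed rounds.

**Proposition 2.** *For every $r\ge1$ and $0<\delta\le1/4$, there are two markets with two arms and $5r$ honest agents, in which an agent $x$ has margin $r$ and $\Delta_x=\Delta_{(2r)}=1/2$. In one of them, any given algorithm has*

$$Miss(T,x)\ge\frac1{4e}\min\Big\{T,\Big\lfloor\frac1{4r\delta^2}\Big\rfloor\Big\}.$$

*Proof.* Both arms have capacity $4r$. They rank $3r$ leaders first, then $2r-1$ middle agents, then $x$. The leaders and $x$ have means $(1,1/2)$. The middle agents have means $(1/2-\delta,1/2)$ in the first market and $(1/2+\delta,1/2)$ in the second.

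For all shifts $|u|<r$, agent $x$ gets arm 1 in the first market and arm 2 in the second. Her arm changes at $u=-r$ and $u=r$, respectively, so her margin is $r$ in both.

Up to any round $t\le1/(4r\delta^2)$, the divergence is at most $2\delta^2(2r-1)t\le1$. Apply (5) to the event that arm 1 does not accept $x$ in round $t$. Her miss probabilities in the two markets sum to at least $1/(2e)$. Summing over $t$ proves the claim. ∎

## 6 CONCLUSION

In a fully decentralized many-to-one market, an agent of margin $r$ need not pay for the $r-1$ smallest gaps of other agents. For the random markets of Corollary 1, this gives typical agents a coefficient of $\log T$ that does not depend on the population. With audits, the same margin protects against faulty agents when they are fewer than the smallest capacity.

Two questions remain open. Bound (3) uses a target gap $\theta$, and we do not know whether an algorithm can adapt to that gap while retaining (4). Also, Proposition 2 concerns missed rounds. Regret can be offset by rounds on better arms, so it may allow a still weaker dependence on other agents' gaps.
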